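# Pairing of hidden units in soft-committee machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the specialization transition of soft-committee machines needs a teacher. For sigmoidal networks with a large number $K$ of hidden units, we minimize the high-temperature free energy over all overlap matrices, rigorously and without a symmetry ansatz. The known first order transition at $\alpha_c\approx69.09$ persists, at the same point, for any ratio of teacher to student size, including zero. Student units for which no teacher unit is available form anti-aligned pairs. If the amplitude of the rule is reduced by any factor $\lambda<1$, the transition at $\alpha_c$ leads entirely into such pairs, and there is no specialization for $\alpha<\alpha_c/\lambda^2$. The usual symmetric ansatz then predicts a transition which does not take place. The transition of the perfectly matching student is a triple point. The proofs rest on a sharp determinant inequality, which is derived by reflection positivity.

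&nbsp;

The equilibrium theory of learning describes a trained network by a few overlaps between its weight vectors and those of a teacher [1]. In multilayer networks its best known prediction is specialization: at a critical number of examples each hidden unit of the student selects one unit of the teacher. For soft-committee machines this was found by Kang *et al.* [2] and analysed at high training temperature by Biehl, Schlösser, and Ahr [3]. Later studies cover finite temperature and weight decay [4] as well as other activation functions [5,6].

These calculations restrict the overlaps by an ansatz, usually by *site symmetry*, which assigns the same overlap to every two student units. Students and teachers of different size have been treated for rectified linear units with the student–student interaction linearized [7]. For Bayesian learning the variational formula is a theorem, but its evaluation for wide networks again assumes symmetry among the units [8].

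However, in the free energy of [3] a student–student overlap $-q$ lowers the error exactly as much as a student–teacher overlap $+q$. That two opposite sigmoidal units cancel is a familiar redundancy of such networks [9]. Its thermodynamic role does not seem to have been examined. Why should a unit bind to the teacher rather than to another unit of the student, and does the transition require a teacher at all?

In this Letter we answer these questions for large $K$. We first state the phase diagram, then prove an inequality which holds for any number of units, and finally deduce the former from the latter.

Consider a student and a rule with outputs

$$
\sigma(\boldsymbol\xi)=\frac1{\sqrt K}\sum_{i=1}^K g\Big(\frac{\mathbf J^{(i)}\cdot\boldsymbol\xi}{\sqrt N}\Big),\qquad
\tau(\boldsymbol\xi)=\frac\lambda{\sqrt K}\sum_{j=1}^M g\Big(\frac{\mathbf B^{(j)}\cdot\boldsymbol\xi}{\sqrt N}\Big),
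$$

where $g(x)=\mathrm{erf}(x/\sqrt2)$, $\lambda>0$, and the input $\boldsymbol\xi\in\mathbb R^N$ is standard Gaussian. All weight vectors have length $\sqrt N$, and those of the teacher are orthogonal. The model of [3] is $M=K$, $\lambda=1$, while $M=0$ is the zero rule.

Let $Q_{il}=\mathbf J^{(i)}\cdot\mathbf J^{(l)}/N$ and $R_{ij}=\mathbf J^{(i)}\cdot\mathbf B^{(j)}/N$, and let $\mathcal C$ be the overlap matrix of all $K+M$ vectors. The student is trained on $P=\alpha NK/\beta$ examples at inverse temperature $\beta$. For $N\to\infty$ and $\beta\to0$ the equilibrium overlaps minimize

$$
f=\alpha K\varepsilon_g-\tfrac12\ln\det\mathcal C,\qquad \varepsilon_g=\tfrac12\langle(\sigma-\tau)^2\rangle, \tag{1}
$$

over positive definite $\mathcal C$ [1,3]. This function is our starting point.

Two units with overlap $q$ have the output correlation [10]

$$
\frac2\pi\arcsin\frac q2=\frac q\pi+\psi(q),\qquad \psi(q)=\sum_{k=3,5,\dots}c_kq^k,\qquad c_k=\frac{4^{1-k}}{\pi k}\binom{k-1}{(k-1)/2}.
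$$

With $\mathbf u=(\sum_i\mathbf J^{(i)}-\lambda\sum_j\mathbf B^{(j)})/\sqrt N$ one obtains

$$
2f=\frac\alpha\pi\mathbf u^2+\alpha(K+\lambda^2M)\psi(1)-G, \tag{2}
$$

$$
G=\ln\det\mathcal C-\alpha\sum_{i\ne l}\psi(Q_{il})+2\lambda\alpha\sum_{i,j}\psi(R_{ij}). \tag{3}
$$

Sums over two indices always run over ordered pairs.

Two student units with overlap $-q$, orthogonal to all other vectors, contribute $2\alpha\psi(q)+\ln(1-q^2)$ to $G$. For a power series $\chi$ we therefore define the gain of a pair,

$$
\gamma[\chi]=\max_{0\le q<1}\big[\,2\chi(q)+\ln(1-q^2)\,\big],\qquad \gamma(\alpha)=\gamma[\alpha\psi]. \tag{4}
$$

For $\chi=\alpha\psi$ the derivative of the bracket has the sign of $(1-q^2)\psi'(q)/q-1/\alpha$. The first term vanishes at $q=0$ and $q=1$, and it is strictly concave because $kc_k$ decreases. Hence the maximizer $\Delta(\alpha)$ is unique except at

$$
\alpha_c=\min_{0<q<1}\frac{-\ln(1-q^2)}{2\psi(q)}\approx69.09 .
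$$

It vanishes for $\alpha<\alpha_c$, jumps to $\Delta_c\approx0.755$, and is smooth thereafter. These are the threshold and the specialization obtained in [3] for $K\to\infty$.

Now fix $\alpha$, $\lambda$ and $\mu\ge0$, put $M=\lfloor\mu K\rfloor$, and let $K\to\infty$. We distinguish three cases, in which $\nu$ will turn out to be the fraction of specialized units above the transition.

| case | parameters | $\tilde\alpha$ | $\nu$ |
|---|---|---|---|
| (a) | $\lambda=1$ | $\alpha$ | $\min(\mu,1)$ |
| (b) | $\lambda<1,\ \alpha<\alpha_c/\lambda^2$ | $\alpha$ | $0$ |
| (c) | $\lambda>1,\ \mu\ge1$ | $\lambda\alpha$ | $1$ |

**Theorem 1.** *Let $p=(1+\nu)/2$. In each of the cases (a)–(c),*

$$
\min f=\frac K2\Big[\alpha(1+\lambda^2\mu)\psi(1)-p\,\gamma(\tilde\alpha)\Big]+O(\ln K). \tag{5}
$$

*If $\tilde\alpha\ne\alpha_c$ and $\Delta=\Delta(\tilde\alpha)$, every sequence of global minima satisfies*

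$$
\varepsilon_g\to\frac{1+\lambda^2\mu}2\,\psi(1)-p\,\frac{\tilde\alpha}\alpha\,\psi(\Delta),\qquad \frac1K\ln\det\mathcal C\to p\ln(1-\Delta^2). \tag{6}
$$

*For $\tilde\alpha<\alpha_c$ it has $\sum R_{ij}^2=o(K)$. For $\tilde\alpha>\alpha_c$ it contains mutually disjoint pairs of units, namely*

- *$\nu K+o(K)$ student–teacher pairs with $R_{ij}=\Delta+o(1)$,*
- *$(1-\nu)K/2+o(K)$ student–student pairs with $Q_{il}=-\Delta+o(1)$.*

*In case (b), $\sum R_{ij}^2=o(K)$ holds above the transition as well.*

*On the other hand, let $\lambda<1$, $\mu\ge1$ and $2\gamma(\lambda\alpha)>\gamma(\alpha)$. Then in the global minima a non-vanishing fraction of the student units has a non-vanishing positive overlap with some teacher unit.*

For $\mu=\lambda=1$ this confirms the large-$K$ equilibrium learning curve of [3] without the ansatz. Case (a) shows that neither the position of the transition nor the jump $\Delta_c$ depends on the teacher: both are the same for the zero rule. In a student larger than its teacher, the surplus units pair up at the very point where the others specialize.

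Case (b) shows that site symmetry fails under an arbitrarily small perturbation of the matching scenario. For instance, let $M=K$ and let the sign of each training label be reversed independently with probability $\omega<1/2$. Up to a constant, the averaged error is that of the rule with $\lambda=1-2\omega$. Site symmetry forces $Q_{il}\ge-1/(K-1)$, which excludes pairs, and it predicts specialization at $\alpha_c/\lambda$. In fact the limiting free energy is smooth at that point. The error drops already at $\alpha_c$, by half as much as in the matching case, and it does so only because the student units cancel each other.

For $\mu\ge1$, three phase boundaries thus meet at $(\lambda,\alpha)=(1,\alpha_c)$. The unspecialized phase borders on the paired phase along $\alpha=\alpha_c$ for $\lambda<1$, and on the specialized phase along $\alpha=\alpha_c/\lambda$ for $\lambda>1$. To locate the third line, note that $\gamma$ starts from zero at $\alpha_c$ with slope $2\psi(\Delta_c)>0$. At $\alpha=\alpha_c/\lambda^2$ the difference $2\gamma(\lambda\alpha)-\gamma(\alpha)$ is therefore $O((1-\lambda)^2)$, and its $\alpha$-derivative is close to $2\psi(\Delta_c)$. By case (b) and the last statement of the theorem, teacher overlaps first appear at

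$$
\alpha=\alpha_c/\lambda^2+O\big((1-\lambda)^2\big)\qquad(\lambda\uparrow1).
$$

The difficulty in proving Theorem 1 is to exclude clusters of more than two units, of arbitrary size and shape. We do so in a more general setting. A *configuration* consists of $n$ units with a positive definite overlap matrix $\mathcal C$ of unit diagonal. Each unit $a$ carries a sign $s_a$ and a real square-summable sequence $e_a=(e_{ak})_{k\ge2}$. Put

$$
G=\ln\det\mathcal C-\sum_{a\ne b}s_as_b\sum_{k\ge2}e_{ak}e_{bk}\,\mathcal C_{ab}^{\,k},\qquad \chi_a(q)=\sum_{k\ge2}e_{ak}^2q^k .
$$

Eq. (3) is recovered if student units have $s=+1$, $e_k=\sqrt{\alpha c_k}$, and teacher units have $s=-1$, $e_k=\lambda\sqrt{\alpha c_k}$.

**Theorem 2.** *Every configuration satisfies*

$$
G\le\frac12\sum_a\gamma[\chi_a]. \tag{7}
$$

*If $n=2m$ and $e_{ak}=\sqrt{\alpha c_k}$ for all $a$, then*

$$
G+\frac cm\sum_{a\ne b}\mathcal C_{ab}^2\le m\gamma(\alpha)+\ln m+c', \tag{8}
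$$

*where $c>0$ and $c'$ depend only on $\alpha$.*

Equality holds in (7) for mutually orthogonal pairs at the optimal overlap, each formed by two units with equal sequences and opposite signs. A functional of this type also governs the moments of spherical spin glasses at imaginary temperature, where paired replicas appear as an ansatz [11]. Our proof is inspired by Lieb's argument for replica symmetry at integer replica number [12] and by the chessboard estimates of reflection positivity [13]. It has three steps: a reflection identity, the symmetry it imposes on a maximizer, and the evaluation of the symmetric states.

For $\theta,\eta\ge0$ define

$$
H=G-\frac12\sum_a\gamma[\chi_a]+\theta\sum_{a\ne b}\mathcal C_{ab}^2+\eta\sum_{a,b:\,s_a\ne s_b}\exp(\mathcal C_{ab}).
$$

Split the units into two sets $A$ and $B$ and take a singular value decomposition

$$
\mathcal C_{AA}^{-1/2}\,\mathcal C_{AB}\,\mathcal C_{BB}^{-1/2}=UDV^\top .
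$$

Here $U$ and $V$ have orthonormal columns, and $D$ is diagonal of size $\min(|A|,|B|)$ with entries in $[0,1)$. Let $x_a$ be the rows of $\mathcal C_{AA}^{1/2}UD^{1/2}$ and $y_b$ the rows of $\mathcal C_{BB}^{1/2}VD^{1/2}$. They have length at most one, and $\mathcal C_{ab}=x_a\cdot y_b$ for $a\in A$, $b\in B$.

The *double* of $A$ consists of $A$ and a copy of $A$ with reversed signs. Both diagonal blocks of its overlap matrix equal $\mathcal C_{AA}$, and the overlap of $a$ with the copy of $a'$ is $x_a\cdot x_{a'}$. This matrix is positive definite with determinant $(\det\mathcal C_{AA})^2\det(1-D^2)$. The double of $B$ is defined in the same way with the $y_b$.

Denote the values of $H$ on the two doubles by $H_A$ and $H_B$. Since $\det\mathcal C=\det\mathcal C_{AA}\det\mathcal C_{BB}\det(1-D^2)$, the determinants cancel in $\frac12(H_A+H_B)-H$. So do all terms internal to $A$ or $B$. The remaining terms combine into squared Euclidean norms of tensors:

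$$
\begin{aligned}
\frac{H_A+H_B}2-H={}&\sum_{k\ge2}\Big\|\sum_{a\in A}s_ae_{ak}x_a^{\otimes k}+\sum_{b\in B}s_be_{bk}y_b^{\otimes k}\Big\|^2
+\theta\,\Big\|\sum_{a\in A}x_a^{\otimes2}-\sum_{b\in B}y_b^{\otimes2}\Big\|^2\\
&+\eta\sum_{s=\pm1}\sum_{k\ge0}\frac1{k!}\Big\|\sum_{a\in A,\,s_a=s}x_a^{\otimes k}-\sum_{b\in B,\,s_b=-s}y_b^{\otimes k}\Big\|^2\ \ge0 .
\end{aligned} \tag{9}
$$

For the second step let $\eta>0$ and $m\ge2$. We maximize $H$ over all configurations of $2m$ units whose sequences are taken from a given finite list. The maximum exists because $H\to-\infty$ as $\det\mathcal C\to0$.

Consider a maximizer and any split with $|A|=|B|=m$. Both doubles are admissible, so they are maximizers too, and all squares in (9) vanish. Finite point measures with equal moments coincide. Hence the last line of (9) provides a sign-reversing bijection $\phi:A\to B$ with

$$
x_a=y_{\phi(a)},\qquad \mathcal C_{a,\phi(a')}=x_a\cdot x_{a'}\qquad(a,a'\in A). \tag{10}
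$$

In particular there are $m$ units of each sign.

The *profile* of a unit is its sequence together with its largest overlap with a unit of opposite sign. By (10), each $a\in A$ keeps its profile in the double of $A$, and its copy has the same profile. Suppose that $t<2m$ units share a profile. If we put $\min(t,m)$ of them into $A$ and double, we obtain a maximizer in which more than $t$ units share it. We may thus assume that all units have the same sequence $e$, with power series $\chi$, and the same largest overlap $R$.

For every split into equal halves, (10) now gives $|x_a|^2,|y_b|^2\le R$. Consequently, for $a\in A$ and $b\in B$,

$$
\mathcal C_{ab}=R\quad\Longrightarrow\quad x_a=y_b\ \text{ and }\ |x_a|^2=R. \tag{11}
$$

First split according to sign. Call the positive units $1,\dots,m$ and write $\bar i=\phi(i)$. The matrix $\mathcal C_{i\bar j}$ is symmetric by (10). Each $i$ has overlap $R$ with some negative unit, so (11) shows that $\mathcal C_{i\bar i}=R$.

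Next take $i\ne j$ and let $i$ and $\bar j$ change sides. In this new split, (11) gives $x_l=y_{\bar l}$ for all $l\ne i,j$. We remove these equal vectors from the multisets matched by (10) and are left with $x_j=y_{\bar i}$ and $x_{\bar j}=y_i$. Evaluating each of $x_l\cdot x_j$, $x_j\cdot x_{\bar j}$ and $x_l\cdot x_{\bar j}$ in two ways yields

$$
\mathcal C_{l\bar i}=\mathcal C_{j\bar l},\qquad \mathcal C_{ji}=\mathcal C_{\bar j\bar i},\qquad \mathcal C_{li}=\mathcal C_{\bar j\bar l}.
$$

These relations hold for all distinct $i,j,l$. It follows that there are numbers $S$ and $C$ with

$$
\mathcal C_{i\bar i}=R,\qquad \mathcal C_{i\bar j}=S,\qquad \mathcal C_{ij}=\mathcal C_{\bar i\bar j}=C\quad(i\ne j),\qquad |C|\le S\le R. \tag{12}
$$

The bound on $C$ holds because $|x_j|^2=|x_{\bar j}|^2=S$ and $x_j\cdot x_{\bar j}=C$. The $\eta$-term is uniformly $O(\eta m^2)$. Letting $\eta\to0$, we see that it suffices to bound $H$ at $\eta=0$ on configurations of the form (12).

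For this third step put $v=S-C\ge0$. The matrix (12) has the eigenvalues $1-R+v$ and $1+R-2S+v$, each $m-1$ times. The other two are

$$
1-R-(m-1)v\le1,\qquad 1+R+(m-1)(S+C)\le2m .
$$

Positivity requires $(m-1)v<1-R$, and $1-R\le1+R-2S$. Define $\rho\in[R,1)$ by

$$
\rho^2=R^2+2S(1-R),\qquad\text{that is,}\qquad 1-\rho^2=(1-R)(1+R-2S).
$$

Each degenerate eigenvalue exceeds its value at $v=0$ by at most a factor $m/(m-1)$. Therefore

$$
\ln\det\mathcal C\le(m-1)\ln(1-\rho^2)+2+\ln(2m).
$$

The rest of $G$ equals $2m$ times

$$
\chi(R)+(m-1)[\chi(S)-\chi(C)]\ \le\ \chi(R)+(1-R)\chi'(S)\ \le\ \chi(\rho)-\tfrac32e_3^2S^2(1-\rho)^2 .
$$

The first inequality uses $\chi'\le\chi'(S)$ on $[-S,S]$. The second holds order by order. Indeed, the convexity of $z^{k/2}$ gives

$$
\rho^k\ge R^k+kR^{k-2}S(1-R)\ge R^k+k(1-R)S^{k-1}.
$$

For $k=3$ the second derivative of $z^{3/2}$ is at least $3/4$ on $(0,1]$, which adds $\frac32S^2(1-R)^2$ to these lower bounds.

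With $\theta=c/m$ the $\theta$-term is at most $2c+4c(m-1)S^2$. Using $\gamma[\chi]\ge0$ we arrive at

$$
H\le(m-1)\Big\{2\chi(\rho)+\ln(1-\rho^2)-\gamma[\chi]+S^2\big[4c-3e_3^2(1-\rho)^2\big]\Big\}+2\chi(1)+2c+2+\ln(2m). \tag{13}
$$

For $c=0$ the braces are non-positive. Thus, at $\theta=\eta=0$, all configurations of $2m$ units from the list obey $H\le\ln m+O(1)$. Apply this to $2t$ mutually orthogonal copies of any given configuration. Since $H$ is additive over the copies, $2tH\le\ln t+O(1)$ for all large $t$. Hence $H\le0$, which is (7).

To obtain (8), let the list consist of the single sequence $\sqrt{\alpha c_k}$. Define $\rho_0$ by $2\chi(1)+\ln(1-\rho_0^2)=-1$ and take $4c=\min\{1,\,3\alpha c_3(1-\rho_0)^2\}$. The braces in (13) are then non-positive both for $\rho\le\rho_0$ and for $\rho\ge\rho_0$. The case $m=1$ follows from (7). This completes the proof of Theorem 2.

We turn to Theorem 1 and begin with the lower bound on $f$. Apply (9) with $\theta=\eta=0$ to the split into student units $A$ and teacher units $B$. It gives $2G\le G_A+G_B$, where $G_A$ and $G_B$ refer to the doubles. (For $M=0$ the double of $A$ consists of two orthogonal copies, and $G_B=0$.) By (7), $G_A\le K\gamma(\alpha)$.

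As the teacher vectors are orthogonal,

$$
G_B=\ln\det(1-D^2)+2\lambda^2\alpha\sum_{j,l}\psi(Y_{jl}),\qquad Y=VDV^\top .
$$

Any positive semidefinite matrix satisfies

$$
\sum_{j,l}|Y_{jl}|^k\le\sum_j\big[(Y^2)_{jj}\big]^{k/2}\le\operatorname{tr}Y^k\qquad(k\ge2). \tag{14}
$$

Hence each of the $L=\min(K,M)$ entries of $D$ contributes at most $\gamma(\lambda^2\alpha)$, and

$$
G_B\le L\gamma(\lambda^2\alpha),\qquad G\le\tfrac12K\gamma(\alpha)+\tfrac12L\gamma(\lambda^2\alpha). \tag{15}
$$

In cases (a) and (b) this says $G\le pK\gamma(\alpha)$.

In case (c) we indicate the parameters by subscripts and write

$$
G_{\lambda,\alpha}=\frac1\lambda\,G_{1,\lambda\alpha}+\Big(1-\frac1\lambda\Big)\Big[\ln\det\mathcal C+2\lambda\alpha\sum_{i,j}\psi(R_{ij})\Big]. \tag{16}
$$

By (15), $G_{1,\lambda\alpha}\le K\gamma(\lambda\alpha)$. The square bracket obeys the same bound. Indeed, with $r_i^2=\sum_jR_{ij}^2<1$ we have $\sum_j\psi(R_{ij})\le\psi(r_i)$, and Hadamard's inequality gives

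$$
\det\mathcal C=\det(\mathbf Q-\mathbf R\mathbf R^\top)\le\prod_i(1-r_i^2). \tag{17}
$$

Since $\mathbf u^2\ge0$ in (2), the lower bound in (5) follows in all three cases.

For the upper bound, scale all vectors to unit length and let $\Delta$ be a maximizer in (4) at $\tilde\alpha$. Form $\lfloor\nu K\rfloor$ student–teacher pairs with overlap $\Delta$. Arrange the other student units, except at most one, in pairs with overlap $-\Delta$, and set all remaining overlaps to zero. Then $G=pK\gamma(\tilde\alpha)+O(1)$ and $\mathbf u^2=O(K)$. The scalar product of $\mathbf u$ with each vector is $O(1)$.

Now subtract $(1-K^{-1/2})\mathbf u/K$ from every student vector. This divides both $\mathbf u^2$ and $\det\mathcal C$ by $K$, and it changes each scalar product by $O(1/K)$. Restoring the unit length moves each student vector by $O(1/K)$, so that $|\mathbf u|$ and $\ln\det\mathcal C$ change by $O(1)$. The sums over $\psi$ change by $O(1)$ in total: the $O(K)$ terms of the pairs change by $O(1/K)$ each, and all other terms are $O(K^{-3})$.

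This proves (5). Together with (2) it also shows that every global minimum satisfies

$$
G\ge pK\gamma(\tilde\alpha)-O(\ln K). \tag{18}
$$

The function $K^{-1}\min f$ is concave in $\alpha$, and $\varepsilon_g$ at a minimum is a supergradient. It therefore converges to the derivative of the limit wherever the latter exists. This is the first part of (6), and the second follows from (1). For $\tilde\alpha<\alpha_c$, Eqs. (6) and (17) imply $\sum R_{ij}^2=o(K)$.

Next we identify the pairs. Consider case (a) or (b) with $\alpha>\alpha_c$, and write $\gamma=\gamma(\alpha)$. From (15) and (18) we have $G_A\ge2G-G_B\ge K\gamma-O(\ln K)$. Applying (8) to the double of the student and using $r_i<1$, we find

$$
\sum_{i\ne l}Q_{il}^2+\sum_{i,j}R_{ij}^2=O(K\ln K). \tag{19}
$$

Fix $0<\delta<\Delta/2$. Join two units by a *bond* if $R_{ij}\ge\Delta-2\delta$ or $Q_{il}\le-(\Delta-2\delta)$. Let $n_0$ be the number of student units without a bond, and $n_T$ the number of teacher units with at least one.

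To bound these numbers, choose an odd $k=\sqrt{\ln K}+O(1)$ and set $e_{ak}=0$, for this $k$ only, on all units without a bond. Primes refer to the modified configuration. None of the terms removed from (3) belongs to a bond, so (19) gives

$$
G'\ge G-c_k(\Delta-2\delta)^k\,O(K\ln K). \tag{20}
$$

Put $\gamma^-=\gamma[\alpha\psi-\alpha c_kq^k]$. The corresponding maximizers in (4) tend to $\Delta$ as $k\to\infty$. For large $K$ we therefore have

$$
\gamma-\gamma^-\ge2\alpha c_k(\Delta-\delta)^k .
$$

By (7), $G_A'\le K\gamma-n_0(\gamma-\gamma^-)$. In $G_B'$ the sum of order $k$ runs over a principal submatrix of $Y$ of size $n_T$. By (14) and eigenvalue interlacing, it is at most the sum of the $k$-th powers of the $\min(n_T,L)$ largest entries of $D$. Hence $G_B'\le L\gamma-(L-n_T)_+(\gamma-\gamma^-)$ in case (a), and $G'_B\le0$ in case (b).

We insert these bounds into $2G'\le G_A'+G_B'$ and compare with (18) and (20). In both cases the result is

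$$
n_0+\big(\lfloor\nu K\rfloor-n_T\big)_+\le\frac{O(\ln K)}{c_k(\Delta-\delta)^k}+\Big(\frac{\Delta-2\delta}{\Delta-\delta}\Big)^kO(K\ln K)=o(K),
$$

where we have used $c_k=e^{-O(k)}$. The conclusion remains true if $\delta\to0$ sufficiently slowly with $K$, as we now assume. The number $n_V=K-n_0+n_T$ of units with a bond is thus at least $2pK-o(K)$.

Take a spanning forest of the bond graph, with $n_E$ edges, and order the units so that each parent precedes its children. Gram–Schmidt orthogonalization in this order gives

$$
\det\mathcal C\le\prod_{\{a,b\}\in\text{forest}}(1-\mathcal C_{ab}^2). \tag{21}
$$

Comparison with (6) yields $n_E\le pK+o(K)$. On the other hand, $2n_E-n_V$ is the sum of (size $-\,2$) over all components with at least two units, and so it is non-negative. It follows that $n_V=2pK+o(K)$ and $n_E=pK+o(K)$, and that the components of three or more units contain only $o(K)$ units in total.

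All other non-trivial components are pairs, and $n_T=\nu K+o(K)$ fixes the number of pairs of each kind. By (6) and (21), all but $o(K)$ of their overlaps have modulus $\Delta+o(1)$.

This argument used only (18) and the determinant in (6). In case (c), Eqs. (16) and (18) imply $G_{1,\lambda\alpha}\ge K\gamma(\lambda\alpha)-O(\ln K)$. The argument for case (a) therefore applies with $\lambda\alpha$ in place of $\alpha$.

Two statements about teacher overlaps remain. In case (b), apply Fischer's inequality to $\mathbf Q-\mathbf R\mathbf R^\top$, with the student pairs as $2\times2$ blocks and the other $o(K)$ units as single blocks. The eigenvalues of a $2\times2$ block of $\mathbf Q$ are at most $2$. The determinant belonging to the pair $\{i,l\}$ is therefore at most

$$
(1-Q_{il}^2)\exp\big[-(r_i^2+r_l^2)/2\big].
$$

Up to $e^{o(K)}$, the factors $1-Q_{il}^2$ already account for the value of $\det\mathcal C$ given by (6). Hence $\sum_i r_i^2=o(K)$.

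Finally, let $\lambda<1$ and $\mu\ge1$. The trial state with $K$ student–teacher pairs shows that every minimum has $G\ge K\gamma(\lambda\alpha)-O(\ln K)$. Using $\det\mathcal C\le\det\mathbf Q$ and applying (7) to the student alone, we obtain

$$
2\lambda\alpha\sum_{i,j}\psi(R_{ij})\ge K\big[\gamma(\lambda\alpha)-\tfrac12\gamma(\alpha)\big]-O(\ln K).
$$

Since $\sum_j\psi(R_{ij})\le\psi(1)\max_j(R_{ij})_+$, the last claim follows. Theorem 1 is proved.

In summary, the first order transition of a large soft-committee machine at high temperature is the binding of hidden units into pairs, and it occurs without any teacher. For a matching rule, a student–teacher pair and a student–student pair gain the same free energy. Specialization prevails because the former uses up one student unit and the latter two. This advantage vanishes at the transition, so that any weakening of the rule puts a paired phase ahead of the specialized one.

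The proof of (5) needs only that $\psi$ has non-negative summable coefficients starting at order two or higher. Oddness enters only through the student–student pairs of the trial state. With the appropriate $\psi$, Eq. (5) therefore holds for every odd activation that is square integrable under the Gaussian, such as $\tanh$. For $M=K$ and $\lambda=1$ the constant parts of the outputs cancel, and (5) holds without oddness, for instance for rectified linear units. If in addition the linear Hermite coefficient of $g$ vanishes, the term $\mathbf u^2$ is absent. Then (7) shows that a site-symmetric state with $S=C=0$ is an exact global minimum for every finite $K$.

Several questions are not settled here. For the error function our control of $f$ is up to $O(\ln K)$, which does not decide whether the finite-$K$ solutions of [3] are global minima. For $\lambda<1$ and $\alpha>\alpha_c/\lambda^2$ we have bounds only, and larger clusters may occur. It also remains to follow the paired phase to finite training temperature, where the ansatz of [4] would have to be supplemented by an overlap between partners.
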